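# Approximation Thresholds for Permanent Domination on Dynamic Networks with Small Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** For temporal graphs with $n$ nodes and lifetime $\tau$, Mandal and Gupta gave greedy algorithms with ratio $\ln(n\tau)$ for minimum permanent dominating set and ratio $1-\frac1e$ for maximum $k$-dominant node set. We study how far these ratios can be improved when every connected component of every snapshot has at most a constant number $c$ of nodes. For the first problem, let $\rho=\min\{\tau,\ln(c\tau)\}$. If P ≠ NP and $c$ is at least a fixed power of $\rho$, the best polynomial-time ratio is $(1\pm o(1))\rho$ as $\rho$ grows. For the second problem, the ratio $1-\frac1e+\frac1{e\tau}+\varepsilon$ is shown to be NP-hard for every fixed $\tau\ge2$ and $\varepsilon>0$, with $c$ depending on $\tau$ and $\varepsilon$. A deterministic polynomial-time algorithm with ratio $1-\frac1e+\frac1{e\tau}-\varepsilon$ is then given for all fixed $c$ and $\varepsilon$. It also applies to snapshots that exclude a fixed minor, to interval graphs, and to unit disk graphs given with coordinates.

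**Keywords:** Permanent dominating set · Maximum $k$-dominant node set · Hardness of approximation · Temporal graph

## 1 Introduction

A mobile network whose future contacts are known can be described by a sequence of static graphs, called *snapshots*, on a common node set. Each snapshot is often far simpler than the network as a whole. In a delay tolerant network, for instance, the devices may form only small connected groups at any moment, although the groups keep changing.

A *permanent dominating set* [6] is one set of nodes that dominates every snapshot. Mandal and Gupta [16] studied how to find a smallest such set. They also studied the *maximum $k$-dominant node set* problem, in which $k$ nodes must dominate as many (node, timestep) pairs as possible. Their algorithms *GreedyPDS* and *GreedyKDS* have ratios $\ln(n\tau)$, up to an additive 1, and $1-\frac1e$. As an experimental baseline they used a naive approach, which dominates each snapshot separately and returns the union.

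Both problems are hard on a single unrestricted snapshot, but that says nothing about the difficulty caused by change. We therefore consider snapshots whose components have at most $c$ nodes, for a constant $c$. Both problems can then be solved exactly in polynomial time when $\tau=1$. For larger $\tau$ we prove the following.

- **Permanent dominating set.** For every fixed $\tau\ge2$ and $\varepsilon>0$, the ratio $\tau-\varepsilon$ is NP-hard once $c$ is large enough. This matches the naive approach with exactly solved snapshots. More generally, unless P = NP, the better of that approach and *GreedyPDS* is asymptotically optimal whenever $c$ is at least a fixed power of $\min\{\tau,\ln(c\tau)\}$ (Theorem 1 and Corollary 1).
- **Maximum $k$-dominant node set.** Unless P = NP, the supremum of the ratios that can be achieved for every constant $c$ is exactly
$$\alpha_\tau=1-\frac1e+\frac1{e\tau}$$
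(Theorems 2 and 3). For example, $\alpha_2\approx0.816$ and $\alpha_3\approx0.755$, while $1-\frac1e\approx0.632$.

The formula for $\alpha_\tau$ has a simple meaning. Our algorithm loses almost nothing on one snapshot and keeps the factor $1-\frac1e$ on the others. The lower bound shows that the total gain over $1-\frac1e$ cannot exceed one snapshot's worth, however it is spread over time.

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 treats permanent dominating sets. Section 5 gives the lower bound and the algorithm for $k$-dominant node sets, and Section 6 concludes.

## 2 Related Works

Permanent domination is also known as simultaneous domination, for which Caro and Henning [4] give extremal bounds. Heeger et al. [11] show that it is W[2]-hard with planar snapshots. In [7], Davot et al. show that taking the union of snapshot solutions loses at most a factor $\tau$. We know of no earlier matching lower bound for tractable snapshots.

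A second line of work concerns static covering. Following Lund and Yannakakis [15], Feige [10] established the thresholds $\ln N$ for covering $N$ elements and $1-\frac1e$ for maximum coverage. Moshkovitz [17] and Dinur and Steurer [9] obtained the first threshold under P ≠ NP, and Trevisan [21] treated sets of bounded size. We use Feige's multi-prover system and the partition gadgets of these papers. The additional task here is to divide the instance among a prescribed number of snapshots with small components, and to find the exact loss that this number causes.

The results closest to our algorithm concern sums of two set functions. Sviridenko et al. [20] obtain, up to a small error, factor 1 on a linear function together with factor $1-\frac1e$ on a monotone submodular function. Soma and Yoshida [19] replace the linear function by an M$^\natural$-concave one. Domination in a snapshot need not be M$^\natural$-concave: greedy selection is always exact for such functions, whereas it can fail on a six-node path with $k=2$. Our algorithm uses the shifting technique [1,12] and the round-or-cut idea of Carr et al. [5]. Buchbinder et al. [3] also use cutting planes for submodular maximization.

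## 3 System Model and Assumptions

A temporal graph $G$ is a sequence of undirected graphs $G_1,\dots,G_\tau$ on a set $V$ of $n$ nodes. The whole sequence is part of the input, so polynomial time means polynomial in $n$ and $\tau$. We call $G$ *$c$-bounded* if every connected component of every $G_t$ has at most $c$ nodes.

A node dominates itself and its neighbours. A pair $(v,t)$ is called an *instance*. Let $f_t(S)$ be the number of nodes that $S$ dominates in $G_t$, and let $f(S)=\sum_t f_t(S)$. Thus $S$ is a permanent dominating set if and only if $f(S)=n\tau$. A maximum $k$-dominant node set maximizes $f$ among sets of $k\le n$ nodes, and its value is denoted by $OPT$.

We write $[j]=\{1,\dots,j\}$, $a_+=\max\{a,0\}$, and $x(R)=\sum_{v\in R}x_v$. The Euclidean norm is $\|\cdot\|$.

## 4 Lower Bound for Finding Permanent Dominating Set

We first describe the problem from which both of our reductions start.

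**Definition 1.** ***$p$-prover system:*** It consists of a set $T$ of $K$ *tests*, a set $W$ of *witnesses* and a set $\Sigma$ of *labels*. Each prover $i\in[p]$ has a map $\pi_i:T\times W\to\Sigma$ and a partition $Q_i$ of $T$ into *questions* of a common size $d$. The question of $Q_i$ containing the test $r$ is $q_i(r)$. Questions of different provers are regarded as distinct.

Suppose each question $q$ is given a list $L_q\subseteq\Sigma$. We call a test $r$ *doubled* if there is a witness $w$ such that $\pi_i(r,w)\in L_{q_i(r)}$ for at least two provers $i$. The next lemma is Feige's construction [10] in the form that we need.

**Lemma 1.** *Fix $p\ge2$ and $0<\eta\le\frac12$. There is an integer $B\le(p/\eta)^{O(1)}$ such that the following cases are NP-hard to distinguish for $p$-prover systems with $d,|W|,|\Sigma|\le B$.*

- *YES: There are labels $\sigma_q$ and witnesses $w_r$ with $\pi_i(r,w_r)=\sigma_{q_i(r)}$ for all $i$ and $r$.*
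- *NO: For all $\ell\ge1$ and all lists of size at most $\ell$, at most $p^2\ell^2\eta K$ tests are doubled.*

*Proof.* Consider CNF formulas with three distinct variables in each clause and five occurrences of each variable. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses [10].

In the associated game, a uniformly random pair (clause, variable of that clause) is drawn. One player sees the clause and returns one of its seven satisfying assignments. The other sees the variable and returns a value. They win if the answers agree. For formulas of the second kind they win with probability at most $1-\varepsilon_0/3$. By the parallel repetition theorem [18], for some $u=O(\log(1/\eta))$ they win $u$ parallel copies with probability at most $\eta$.

By the Gilbert–Varshamov bound, there are $p$ binary words of length $m=O(u+\log p)$ with pairwise distance at least $u$. Append to each word its complement. Each word now has $m$ ones and $m$ zeros. For $i\ne j$, there are at least $u$ positions where word $i$ has 1 and word $j$ has 0.

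A test is a sequence of $2m$ (clause, variable) pairs. Prover $i$ sees the clause where word $i$ has 1 and the variable elsewhere. Tests that look the same to prover $i$ form a question, so $d=15^m$. A witness selects a satisfying assignment for each of the $2m$ clauses separately, so $W=[7]^{2m}$. The map $\pi_i$ restricts the witness to what prover $i$ sees, so $\Sigma=[7]^m\times\{0,1\}^m$. Take $B=49^m$. A satisfying assignment of the formula gives the YES case.

Now take a formula of the second kind, one label for each question, and two provers $i\ne j$. Choose $u$ positions as above and fix the pairs in all other positions. The labels define strategies for $u$ copies of the game, and these strategies win whenever one witness matches both labels. Hence such a witness exists for at most $\eta K$ tests.

Finally, draw the labels independently and uniformly from the lists, using any label for an empty list. With probability at least $\ell^{-2}$, a doubled test has a witness matching the labels of two provers. Summing over the pairs of provers gives the NO case. □

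We turn a system into a temporal graph of lifetime $\tau\ge p$ as follows. The nodes are the *choice nodes* $(r,w)\in T\times W$ and $K/d$ disjoint *pools*, each containing $P$ *clients*. For every prover, fix a bijection between its questions and the pools.

Timestep $t$ belongs to the prover $i$ with $i\equiv t\pmod p$. For each $q\in Q_i$, the snapshot $G_t$ has the following edges, and there are no others.

- The choice nodes in $q\times W$ form a clique.
- Each client in the pool of $q$ holds a map $\varphi:\Sigma\to q$ for this timestep. It is adjacent to the nodes $(r,w)$ with $\varphi(\pi_i(r,w))=r$.

The graph is $(B^2+P)$-bounded. Our two reductions differ in the choice of $P$ and of the maps.

For a node set $S$, put $\Lambda_i(r)=\{\pi_i(r,w):(r,w)\in S\}$. At a timestep of prover $i$,
$$\text{a client holding }\varphi\text{ has a neighbour in }S\iff \sigma\in\Lambda_i(\varphi(\sigma))\text{ for some }\sigma\in\Sigma.\tag{1}$$

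**Lemma 2.** *In the YES case there is a permanent dominating set of size $K$, whatever maps the clients hold.*

*Proof.* The set $\{(r,w_r):r\in T\}$ meets every clique $q\times W$. A client holding $\varphi:\Sigma\to q$ is adjacent to $(r,w_r)$ for $r=\varphi(\sigma_q)$. □

**Lemma 3.** *For $j\ge2$ there is a family $\Psi$ of at most $2jBe^{p+p/(j-1)}$ maps $\Sigma\to[j]$ with the following property. For all pairwise disjoint sets $Z_1,\dots,Z_j\subseteq\Sigma$ of size less than $p$, some $\psi\in\Psi$ satisfies $\sigma\notin Z_{\psi(\sigma)}$ for every $\sigma$.*

*Proof.* A random map works for given sets with probability at least $(1-1/j)^{jp}\ge e^{-p-p/(j-1)}$. So $\lceil jBe^{p+p/(j-1)}\rceil$ independent random maps all fail with probability at most $e^{-jB}$. There are at most $(j+1)^B<e^{jB}$ choices of the sets, and the union bound applies. □

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $p,c,\tau$ be fixed integers with*
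$$2\le p\le\tau,\qquad c\ge p^C,\qquad \ln(c\tau)\ge p+C\sqrt{p\ln p}.$$
*Then it is NP-hard to approximate minimum permanent dominating set within $p-\varepsilon$ on $c$-bounded temporal graphs of lifetime $\tau$.*

*Proof.* Put $\delta=\varepsilon/(3p)$ and $j=1+\lceil\sqrt{p/\ln p}\,\rceil$. Apply Lemma 1 with $\eta=\delta/(j^2p^4)$, and let $m=\lceil p^2B/\delta\rceil$. Both $B$ and $m$ are at most $p^{O(1)}$. In this proof the implied constants depend only on $\varepsilon$.

The *required maps* of a question $q$ are the maps $\sigma\mapsto r_{\psi(\sigma)}$, where $\psi\in\Psi$ and $r_1,\dots,r_j\in q$, with repetitions allowed. Their number is at most $N=B^j|\Psi|$, and $\ln N\le p+O(\sqrt{p\ln p})$. For large enough $C$, we therefore have
$$c\ge2B^2,\qquad c\ge2m,\qquad c\tau\ge8mpN.$$

Let each pool consist of $\lfloor c/(2m)\rfloor$ groups of $m$ clients. The graph is then $c$-bounded. Each prover has at least $\lfloor\tau/p\rfloor$ timesteps, and
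$$\Big\lfloor \frac c{2m}\Big\rfloor\Big\lfloor\frac\tau p\Big\rfloor\ge\frac{c\tau}{8mp}\ge N.$$
So we can give every required map of every question to a whole group at some timestep of its prover. The remaining maps are arbitrary. The family $\Psi$ has constant size and is found by exhaustive search, so the reduction takes polynomial time.

By Lemma 2, it suffices to show that in the NO case every permanent dominating set $S$ has more than $(p-\varepsilon)K$ nodes. We may assume $|S|\le pK$.

Call a question *spoiled* if its pool contains at least $m$ nodes of $S$. There are at most $pK/m$ such pools, and each serves $p$ questions of size $d$. Hence at most $p^2dK/m\le\delta K$ tests lie in a spoiled question. Call a test $r$ *light* if $S$ contains fewer than $p$ nodes of the form $(r,w)$.

Let $q\in Q_i$ be unspoiled. We claim that no sequence $r_1,\dots,r_j$ of light tests of $q$ has pairwise disjoint sets $\Lambda_i(r_1),\dots,\Lambda_i(r_j)$. Otherwise, Lemma 3 and (1) give a required map whose holders have no neighbour in $S$. All $m$ clients of its group would then belong to $S$, so $q$ would be spoiled.

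In particular, $\Lambda_i(r)$ is nonempty for every light $r\in q$, because $r$ may be repeated $j$ times. Take a maximal family of light tests of $q$ with pairwise disjoint sets $\Lambda_i(r)$, and let $L_q$ be the union of these sets. By the claim, $|L_q|<jp$. By maximality, $L_q$ meets $\Lambda_i(r)$ for every light $r\in q$. Give spoiled questions empty lists.

Consider a light test $r$ that lies in no spoiled question. For each of the $p$ provers $i$, some $(r,w)\in S$ has $\pi_i(r,w)\in L_{q_i(r)}$. There are fewer than $p$ such nodes, so one of them serves two provers, and $r$ is doubled.

At most $p^2(jp)^2\eta K=\delta K$ tests are doubled. Thus at most $2\delta K$ tests are light, and
$$|S|\ge p(1-2\delta)K>(p-\varepsilon)K.\qquad\square$$

**Corollary 1.** *Assume P ≠ NP. Consider minimum permanent dominating set on $c$-bounded temporal graphs of lifetime $\tau\ge2$, with $c$ and $\tau$ fixed.*

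1. *The ratio $\tau$ is achievable in polynomial time. For every $\varepsilon>0$, the ratio $\tau-\varepsilon$ is not achievable once $c$ is large enough.*
2. *Let $\rho=\min\{\tau,\ln(c\tau)\}\ge2$. There is an absolute constant $C$ such that, if $c\ge\rho^C$, the infimum of the achievable ratios lies between $\rho-O(\sqrt{\rho\ln\rho})$ and $\rho+1$.*

*Proof.* Solving every component exactly and taking the union gives ratio $\tau$. *GreedyPDS* first takes nodes that belong to every solution and then runs greedy set cover. Each node dominates at most $c\tau$ instances, so its ratio is at most $1+\ln(c\tau)$ [13].

For the first lower bound, take $p=\tau$ in Theorem 1. For the second, take $\varepsilon=\frac12$ and $p=\lfloor\rho-C\sqrt{\rho\ln\rho}\rfloor$. If $p<2$, then $\rho$ is bounded and the lower bound is trivial. □

Some lower limit on $c$ is necessary, since the whole node set is a $c$-approximation.

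## 5 Finding Approximate Maximum *k*-Dominant Node Set

### 5.1 Lower Bound

We now give each prover exactly one timestep. A set can dominate much more than a $1-\frac1e$ fraction of a snapshot only by using some labels frequently within that prover's questions. In the NO case, a choice node can rarely carry a frequent label for two provers.

**Theorem 2.** *Fix $\tau\ge2$ and $\varepsilon\in(0,1)$. There is a constant $c\le(\tau/\varepsilon)^{O(1)}$ such that, given $k$ and a $c$-bounded temporal graph of lifetime $\tau$, it is NP-hard to distinguish the following cases.*

- *There is a permanent dominating set of size $k$.*
- *Every set $S$ of at most $k$ nodes satisfies*
$$\sum_{t=1}^{\tau}\Big(\frac{f_t(S)}n-\Big(1-\frac1e\Big)\Big)_+\le\frac1e+\varepsilon.$$

*In particular, it is NP-hard to approximate maximum $k$-dominant node set within $\alpha_\tau+\varepsilon$ on these graphs.*

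*Proof.* Put $\delta=1/\lceil4\tau/\varepsilon\rceil$. Apply Lemma 1 with $p=\tau$ and $\eta=\delta^4/\tau^3$. Let $k=K$, $P=B^2/\delta^2$ and $c=B^2+P$.

For each question $q$, choose the $P$ maps of its clients so that the following holds. For every family $(Y_\sigma)_{\sigma\in\Sigma}$ of subsets of $q$, the fraction of the maps with $\varphi(\sigma)\notin Y_\sigma$ for all $\sigma$ is at least
$$\prod_\sigma\big(1-|Y_\sigma|/d\big)-\delta.\tag{2}$$
By Hoeffding's inequality, independent random maps fail for a given family with probability at most $e^{-2\delta^2P}=e^{-2B^2}$. There are at most $2^{B^2}$ families. Suitable maps therefore exist, and they can be found in constant time.

Lemma 2 settles the YES case. In the NO case, fix $S$ with $|S|\le K$. For $q\in Q_t$, define
$$y_{q,\sigma}=\frac{|\{r\in q:\sigma\in\Lambda_t(r)\}|}{d},\qquad s_q=\sum_\sigma y_{q,\sigma},\qquad U_q=\prod_\sigma(1-y_{q,\sigma}).$$
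The average of $s_q$ over $Q_t$ is $\frac1K\sum_r|\Lambda_t(r)|\le1$.

Let $L_q$ consist of the labels with $y_{q,\sigma}\ge\delta$, keeping only $1/\delta$ of them if there are more. Put $h_q=\sum_{\sigma\in L_q}y_{q,\sigma}$, and let $H_t$ be the average of $h_q$ over $Q_t$. Then
$$K\sum_tH_t=\sum_{r\in T}\sum_t|\Lambda_t(r)\cap L_{q_t(r)}|.$$
If $r$ is not doubled, each node $(r,w)\in S$ contributes at most one to the inner sum. If $r$ is doubled, the inner sum is at most $\tau/\delta$, and there are at most $\tau^2\delta^{-2}\eta K$ such tests. Hence
$$\sum_tH_t\le1+\delta.\tag{3}$$

We next show that every question satisfies
$$U_q\ge\frac1e\Big(2-h_q-\frac{s_q}{1-\delta}\Big).\tag{4}$$

- **Case 1:** $h_q\ge1$. Since $s_q\ge h_q$, the right side is negative.
- **Case 2:** $h_q<1$. No label was discarded from $L_q$, so every label outside $L_q$ has $y_{q,\sigma}<\delta$. For these labels, $1-y_{q,\sigma}\ge e^{-y_{q,\sigma}/(1-\delta)}$. The factors for the labels in $L_q$ have product at least $1-h_q$. With $\xi=(s_q-h_q)/(1-\delta)$, we get
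$$U_q\ge(1-h_q)e^{-\xi}\ge\frac{(1-h_q)(2-\xi)}e\ge\frac{2-2h_q-\xi}e.$$
This gives (4), because $h_q+\xi\le s_q/(1-\delta)$.

Since $1/(1-\delta)\le1+2\delta$, the average of $U_q$ over $Q_t$ is at least $(1-H_t)/e-\delta$.

Let $n_0=PK/d\le n$ be the number of clients. By (1) and (2), at most $\big(1-(1-H_t)/e+2\delta\big)n_0$ clients have a neighbour in $S$ at time $t$. At most $K\le\delta^2n_0$ clients belong to $S$, and there are $K|W|\le\delta^2n_0$ choice nodes. Therefore
$$\frac{f_t(S)}n\le1-\frac1e+\frac{H_t}e+3\delta.$$
By (3), the sum in the theorem is at most $(1+\delta)/e+3\tau\delta\le\frac1e+\varepsilon$.

Finally, $OPT=n\tau$ in the YES case, while $OPT\le(\alpha_\tau+\varepsilon/\tau)n\tau$ in the NO case. □

### 5.2 Matching Algorithm

The algorithm needs only a weak structural property of the snapshots.

**Definition 2.** ***$\omega$-decomposition:*** Let $F$ be a static graph on $V$ and let $\omega\ge1$ be an integer. An $\omega$-decomposition of $F$ is a rooted tree with leaf set $V$ and at most two children per tree node, subject to the following condition. For the leaf set $A$ of each rooted subtree, some set of at most $\omega$ nodes dominates in $F$ both ends of every edge between $A$ and $V\setminus A$.

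For fixed $\omega$, these small sets can be found by enumeration.

**Definition 3.** ***Decomposable class:*** A graph class is decomposable if, for each integer $b\ge2$, there are a constant $\omega$ and a polynomial-time algorithm for the following task. Given a graph of the class, return $b$ spanning subgraphs with $\omega$-decompositions, such that every edge is missing from at most two of them.

**Lemma 4.** *The following classes are decomposable: graphs excluding a fixed minor, interval graphs, and unit disk graphs given with coordinates.*

*Proof.* We treat the classes in turn.

- **Excluded minor.** Demaine et al. [8] partition the edges in polynomial time into $b$ sets, such that deleting any one set leaves treewidth $O(b)$. For each resulting graph, compute a rooted tree decomposition of bounded width [2]. Attach each graph node as a leaf to a bag containing it. Make the tree binary by duplicating bags, and delete branches with no attached leaf. Every edge leaving the leaf set below a bag has an end in that bag, so the bag dominates both ends. For $A=\{v\}$, the node $v$ suffices.
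- **Interval graphs.** Keep all edges and order the intervals by left endpoint. Take a tree whose rooted subtrees correspond to the prefixes and the singletons. For a prefix $A$, let $v\in A$ have the largest right endpoint. If $v'\in A$ meets $v''\notin A$, the left endpoint of $v''$ lies in all three intervals. So $v$ dominates both $v'$ and $v''$.
- **Unit disk graphs.** Nodes are adjacent when their distance is at most 1. For each $s\in[b]$, take the grid of half-open $b\times b$ cells shifted by $(s,s)$, and delete the edges between different cells. An edge is deleted for at most two values of $s$. Each cell splits into $4b^2$ squares of side $\frac12$, so $4b^2$ nodes dominate it. Any binary tree in which each nonempty cell forms a rooted subtree is suitable. □

Graphs with components of at most $c$ nodes exclude the minor $K_{c+1}$, so Lemma 4 covers them.

Fix a decomposable class and $\delta>0$ with $1/\delta$ an integer. Take $b=2/\delta$ and the corresponding $\omega$, and put
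$$\theta=\omega/\delta,\qquad M=(2\theta+1)/\delta.$$

Choose a timestep $t$ and one of the $b$ subgraphs $F$ of $G_t$. The instances at time $t$ are called *special*. For an instance $z$, let $N(z)$ be the set of nodes that dominate it when $G_t$ is replaced by $F$. Fix an optimal set $O$. Let $g_1$ and $g_2$ be the numbers of special and other instances $z$ with $N(z)\cap O\ne\emptyset$. The algorithm tries all values of $g_1$, $g_2$ and $OPT$, so in the next three lemmas we take them as known.

The plan is to divide $F$ into parts that each use few nodes of a fractional solution. Choosing the nodes of a part jointly preserves the value at time $t$. Treating different parts independently gives the factor $1-\frac1e$ at the other times.

A *cut* is a pair $(\mathcal P,X)$, where $\mathcal P$ is a partition of $V$, $|X|\le\delta k$, and $X$ dominates in $F$ both ends of every edge of $F$ between different parts.

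**Lemma 5.** *Given $x\in[0,1]^V$ with $x(V)\le k$, a cut with $x(R)\le2\theta$ for every part $R$ can be found in polynomial time.*

*Proof.* While the remaining nodes have $x$-weight at least $\theta$, take a lowest rooted subtree whose remaining leaves have weight at least $\theta$. Remove these leaves and make them a part. Its weight is at most $2\theta$. Add to $X$ the at most $\omega$ nodes that Definition 2 provides for this subtree. Any nodes left at the end form the last part.

There are at most $k/\theta$ rounds, so $|X|\le\delta k$. An edge between two parts leaves the leaf set of the subtree used for the earlier part. Hence $X$ dominates both its ends. □

Given a cut, call a special instance $z$ *inner* if $N(z)\cap X=\emptyset$. In that case $N(z)$ lies within a single part, denoted by $R(z)$.

We associate a linear system with the cut. Its variables are nonnegative. They are $x_v\le1$ and $u_v$ for each node $v$, $y_z\le1$ for each instance $z$, and $\mu_{R,D}$ for each part $R$ and each $D\subseteq R$ with $0\le|D|\le M$. Writing
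$$a_z=\sum_R\ \sum_{D:\,D\cap N(z)\ne\emptyset}\mu_{R,D},$$
the constraints are
$$x(V)\le k,\qquad \sum_D\mu_{R,D}=1,\qquad x_v=u_v+\sum_{D\ni v}\mu_{R,D}\qquad(v\in R\in\mathcal P),\tag{5}$$
$$y_z\le a_z+u(N(z))\qquad\text{for every instance }z,\tag{6}$$
$$y_z\le a_z+x(R(z))/M\qquad\text{for every inner instance }z,\tag{7}$$
$$\sum_{z\text{ special}}y_z\ge g_1,\qquad\sum_{z\text{ not special}}y_z\ge g_2.\tag{8}$$
The system has polynomial size. A vector $x$ is *feasible* for the cut if it extends to a solution.

The system depends on the cut, while a useful cut depends on the solution. Algorithm 1 alternates between the two until the solution hardly moves.

**Algorithm 1.** CutKDS($G,k$)

Input: A temporal graph with snapshots in the fixed class, and an integer $k$.
Output: A set of $k$ nodes.

```
 1: if k < M/δ² then return an optimal set, found by enumeration
 2: for all t, all b subgraphs F of G_t, and all values of g1, g2, OPT do
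 3:     x^0 := 0, i := 0
 4:     repeat
 5:         compute cut number i from x^i by Lemma 5
 6:         x^(i+1) := the vector of least norm feasible for cuts 0,...,i
               (if there is none, go to the next choice in Line 2)
 7:         i := i + 1
 8:     until ||x^i − x^(i−1)||² ≤ 1/n
 9:     round x^i by Lemma 7, using the last cut, to get a candidate
10: end for
11: return the candidate with the largest value of f
```

**Lemma 6.** *Lines 3–8 take polynomial time. For the correct $g_1$ and $g_2$, they produce a cut and a feasible $x$ with $x(R)\le\delta M$ for every part $R$.*

*Proof.* We first show that the indicator vector of $O$ is feasible for every cut. If $|O\cap R|\le M$, set $\mu_{R,O\cap R}=1$ and $u=0$ on $R$. Otherwise, set $\mu_{R,\emptyset}=1$ and $u=x$ on $R$. In the latter case $x(R)/M>1$, so (7) holds. Set $y_z=1$ when $N(z)$ meets $O$, and set all remaining variables to zero. All constraints hold, so Line 6 never fails for the correct values.

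The vectors $x^i$ are the points of least norm in a decreasing sequence of closed convex sets. Hence $\langle x^i,x^{i+1}-x^i\rangle\ge0$, and
$$\|x^{i+1}\|^2\ge\|x^i\|^2+\|x^{i+1}-x^i\|^2.$$
All squared norms are at most $k$, so there are at most $kn+1$ rounds.

Each round solves a convex quadratic program, with separate auxiliary variables for each cut. Its constraints depend on earlier rounds only through the cuts, so its encoding length is polynomial. It can therefore be solved exactly in polynomial time [14].

At termination, the Cauchy–Schwarz inequality gives $\sum_v|x^i_v-x^{i-1}_v|\le1$. The last cut was computed from $x^{i-1}$, so each of its parts satisfies $x^i(R)\le2\theta+1=\delta M$. □

**Lemma 7.** *Let $k\ge M/\delta^2$. From a solution of (5)–(8) with $x(R)\le\delta M$ for all parts, one can compute in deterministic polynomial time a set $S$ of $k$ nodes with*
$$f(S)\ge(1-\delta)g_1+\Big(1-\frac1e\Big)g_2-2\delta\,OPT.$$

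*Proof.* For each part $R$, draw a set $D_R$ with distribution $\mu_{R,\cdot}$. In addition, select each node $v$ with probability $u_v$. Make all these choices independently. Let $S'$ be the union of $X$, the sets $D_R$ and the selected nodes. We bound the probability that $S'$ dominates an instance $z$.

- **Case 1:** $z$ is not special. By independence and (6), it is missed with probability at most $e^{-a_z-u(N(z))}\le e^{-y_z}$. So it is dominated with probability at least $(1-\frac1e)y_z$.
- **Case 2:** $z$ is special but not inner. It is dominated by $X$.
- **Case 3:** $z$ is inner. The set $D_{R(z)}$ meets $N(z)$ with probability exactly $a_z$. Put $s=(y_z-a_z)_+$. By (6) and (7), $s\le u(N(z))$ and $s\le\delta$. Using $1-e^{-s}\ge s-s^2$, the probability of domination is at least
$$a_z+(1-a_z)(1-e^{-s})\ge(a_z+s)(1-s)\ge(1-\delta)y_z.$$

By (8), it follows that $\mathbb Ef(S')\ge(1-\delta)g_1+(1-\frac1e)g_2$.

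It remains to restore the size bound. Let $Y$ be $\sum_R|D_R|$ plus the number of selected nodes. By (5), $\mathbb EY=x(V)\le k$. Since $Y$ is a sum of independent variables with values in $[0,M]$, its variance is at most $Mk$. Moreover,
$$(|S'|-k)_+\le\delta k+|Y-\mathbb EY|\le\frac{3\delta k}2+\frac{(Y-\mathbb EY)^2}{2\delta k}.$$

If $|S'|\le k$, obtain $S$ by adding arbitrary nodes. Otherwise, repeatedly delete the node whose removal decreases $f$ least, until $k$ nodes remain. A deletion from a set of $m$ nodes loses at most a $1/m$ fraction of the value, because different nodes are the sole dominators of disjoint sets of instances. In both cases, $f(S')\le f(S)\big(1+(|S'|-k)_+/k\big)$. Since $f(S)\le OPT$, every outcome satisfies
$$f(S)\ge\Phi:=f(S')-OPT\Big(\frac{3\delta}2+\frac{(Y-x(V))^2}{2\delta k^2}\Big).$$
As $k\ge M/\delta^2$, we have $\mathbb E\Phi\ge\mathbb Ef(S')-2\delta\,OPT$.

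After any of the independent choices have been fixed, the conditional expectation of $\Phi$ can be computed in polynomial time. Indeed, the probability of missing an instance is a product, and the quadratic term needs only the conditional mean and variance of $Y$. Fixing the choices one at a time without decreasing this expectation yields an outcome with $\Phi\ge\mathbb E\Phi$. □

**Theorem 3.** *Fix a decomposable class and $\varepsilon>0$, and let $\delta=1/\lceil4/\varepsilon\rceil$. On temporal graphs whose snapshots belong to the class, CutKDS is a deterministic $(\alpha_\tau-\varepsilon)$-approximation algorithm for maximum $k$-dominant node set. Its running time is polynomial in $n$ and $\tau$.*

*Proof.* Line 1 takes polynomial time because $M/\delta^2$ is a constant. The values tried in Line 2 are integers between 0 and $n\tau$. The running time now follows from Lemmas 6 and 7.

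Choose $t$ with $f_t(O)\ge OPT/\tau$. For each node outside $O$ that $O$ dominates in $G_t$, fix one edge joining it to $O$. This edge is missing from at most a $2/b=\delta$ fraction of the subgraphs. Hence some subgraph $F$ has $g_1\ge(1-\delta)f_t(O)$. Also, $g_2=OPT-f_t(O)$. For these choices, Lemmas 6 and 7 give
$$\begin{aligned}f(S)&\ge(1-\delta)^2f_t(O)+\Big(1-\frac1e\Big)\big(OPT-f_t(O)\big)-2\delta\,OPT\\&\ge\Big(1-\frac1e\Big)OPT+\frac{f_t(O)}e-4\delta\,OPT\\&\ge(\alpha_\tau-\varepsilon)\,OPT.\qquad\square\end{aligned}$$

## 6 Conclusion

We have determined how far the two ratios of Mandal and Gupta can be improved when the lifetime is fixed and the snapshots have components of an arbitrary constant size. Unless P = NP, the limits are $\tau$ for minimum permanent dominating set and $1-\frac1e+\frac1{e\tau}$ for maximum $k$-dominant node set. For the first problem we also found the asymptotic dependence on the component size $c$, provided that $c$ is at least a fixed power of the ratio.

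The lower bounds need components whose size depends on the lifetime and the accuracy. They therefore leave open the threshold for any single class, such as planar graphs or unit disk graphs. The exponent in the running time of *CutKDS* depends on the class and on $\varepsilon$, and a practical algorithm with the same guarantee would be of interest.
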